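# Strong Duality for Online Covering and Packing in Local Arrival Models

Claude

*Autonomous unpublished manuscript*

The online primal-dual method of Buchbinder and Naor solves a fractional covering problem and its dual packing problem together. We ask whether anything is lost by doing so, and answer for *local* classes of inputs, meaning those closed under a natural lifting operation. Edge arrivals, vertex arrivals, bounded degree and bounded row sparsity are local; a fixed matrix or a bounded number of variables is not.

In every local class of fractional set cover, with arbitrary costs, a primal-dual algorithm attains the optimal covering ratio exactly. With unit costs, the optimal covering and packing ratios are equal. In local classes with general non-negative coefficients, the method is optimal for packing within a factor of 4. It is optimal for covering within an absolute constant if dual variables may be decreased. As an application, online fractional vertex cover in graphs of maximum degree three has optimal ratio $(9-\sqrt5)/4$. Our algorithms come from an existence argument, and we do not bound their running time.

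Key words: Online Algorithms; Duality; Covering and Packing; Lower Bounds; Moran Process

---

## 1. Introduction

Offline, a covering program and its dual packing program have the same optimum. Buchbinder and Naor [5] observed that their online versions also form a pair, since a new covering constraint is a new packing variable. Their algorithms maintain both solutions and compare them by weak duality. Such an algorithm works under a handicap, because it must solve a second problem besides the one it was given.

This paper asks whether *strong* duality has an online counterpart. Do the two problems have the same optimal competitive ratio, and does a primal-dual algorithm attain it?

There is evidence on both sides. Fractional matching and fractional vertex cover have the same optimal ratio in three models:

- $e/(e-1)$ under one-sided vertex arrivals [12, 21];
- about $1.901$ under general vertex arrivals [21, 19, 14];
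- $2$ under edge arrivals [7, 20].

In each model the two lower bounds were proved separately, and both [14] and [20] remark that a lower bound for matching does not transfer directly to vertex cover. On the other hand, the results of [5] for general coefficients are asymmetric. Packing pays for the range of the coefficients and covering does not, and the covering scheme discards its dual solution between phases.

We show that the coincidences and the asymmetry are both instances of general theorems.

### 1.1 Our Results

Fix a class of inputs with rational data. Let COV and PACK be the optimal competitive ratios of fractional covering and fractional packing on the class, both written as numbers at least 1. Let PD be the best ratio between covering cost and packing profit that an online algorithm maintaining both solutions can guarantee. A superscript $\downarrow$ means that packing variables may later be decreased (free disposal). Weak duality gives
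$$\max\{\mathrm{COV},\mathrm{PACK}\}\le \mathrm{PD},\qquad \max\{\mathrm{COV},\mathrm{PACK}^\downarrow\}\le \mathrm{PD}^\downarrow\le \mathrm{PD}.$$

Informally, a class is *local* if membership depends only on what each variable and each round sees of the input. Section 2 gives the definition. For every local class we prove the following.

- If all coefficients are in $\{0,1\}$, then $\mathrm{COV}=\mathrm{PD}$ for arbitrary costs (Theorem 4.1).
- If in addition all costs are 1, then $\mathrm{COV}=\mathrm{PACK}=\mathrm{PD}$ (Theorem 4.2).
- For arbitrary non-negative coefficients, $\mathrm{PD}\le 4\,\mathrm{PACK}$ (Theorem 5.1) and $\mathrm{PD}^\downarrow\le 4096\,\mathrm{COV}$ (Theorem 6.1).

In particular, covering always lies between the two versions of packing, up to constants:
$$\mathrm{PACK}^\downarrow/4096\ \le\ \mathrm{COV}\ \le\ 4\,\mathrm{PACK}.$$
Section 4.1 shows that the equality $\mathrm{COV}=\mathrm{PACK}$ can fail if we drop locality, unit costs, or $\{0,1\}$ coefficients.

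The equality transfers algorithms and lower bounds in both directions, even where the common value is unknown. For example, fractional matching and vertex cover have the same optimal ratio for every bound on the maximum degree. For degree three, this determines the optimal vertex cover ratio, $(9-\sqrt5)/4\approx1.691$. The best earlier upper bound that we know is $7/4$ [6].

### 1.2 Related Work

Gupta and Nagarajan [8] obtained ratio $O(\log d)$ for covering with $d$ variables per constraint, using dual variables that may decrease. Azar, Cohen and Roytman [3] derive online lower bounds from the dual of a linear program describing all algorithms. We apply their idea to the program describing primal-dual algorithms. Kesselheim, Molinaro, Patton and Singla [13] design online algorithms through minimax and the posterior of the offline optimum, and similar posteriors appear in our certificates. Huang, Tang, Wu and Zhang [9] give a heuristic correspondence between a primal-dual analysis and a hard instance for fully online matching. We know of no earlier theorem comparing the optimal covering and packing ratios over a general family of models.

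The closest construction is the vertex cover lower bound of Tang and Zhang [20], which is based on the blueprints of Assadi, Jiang and Xiang [2]. From these papers we take the idea of labelling vertices by strings, revealing a random shift one coordinate at a time, and joining vertices whose suffixes agree. To our knowledge, building such instances from random walks is also due to [2].

The use of covering spaces in lower bounds goes back to Angluin [1]. We also use the Moran process [16], a randomized Skorokhod embedding (see [17]), the John–Nirenberg argument [10], and systematic sampling [15].

## 2. Preliminaries

Every variable $i$ has a publicly known *kind*, which determines a rational cost $c(i)>0$. There are infinitely many variables of each kind. A *row* $r$ is a finite non-empty set of variables with rational coefficients $a(i,r)>0$, and we put $a(i,r)=0$ for $i\notin r$. The rows define the programs in Figure 1, whose common optimum is OPT.

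| Primal (Covering) | Dual (Packing) |
|---|---|
| Minimize $\sum_i c(i)x(i)$ | Maximize $\sum_r y(r)$ |
| $\sum_i a(i,r)x(i)\ge1$ for each row $r$ | $\sum_r a(i,r)y(r)\le c(i)$ for each $i$ |
| $x\ge0$ | $y\ge0$ |

*Figure 1: The pair of programs.*

A *round* is a finite non-empty collection of rows, revealed together. An *input* is a finite sequence of rounds, and a *class* is a set of inputs closed under taking prefixes.

A covering algorithm keeps $x$ feasible and never decreases it. A packing algorithm keeps $y$ feasible and fixes $y(r)$ when $r$ arrives; with free disposal, it may decrease $y(r)$ later. A *primal-dual algorithm with ratio $\rho$* does both, and has $c\cdot x\le\rho\sum_r y(r)$ after every round. We consider deterministic algorithms, since a randomized fractional algorithm can be replaced by its expectation.

**Local classes.** A finite prefix-closed subset $\mathcal T$ of a class is a tree, rooted at the empty input. We write $u\preceq v$ if $u$ is an ancestor of $v$ or equal to it. For a non-root node $v$, let $H_v$ be its last round and $V_v$ the set of variables in that round.

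An input is a *lift* of $\mathcal T$ if each of its variables can be declared a copy of a variable of the same kind, each of its rounds can be assigned a node $v$, and each row of that round can be declared a copy of a row of $H_v$, so that:

- **(L1)** A copy of $r$ consists of one copy of each variable of $r$, with the same coefficients.
- **(L2)** Each round is connected as a hypergraph, and contains each variable in at most one copy of any given row.
- **(L3)** For each variable, the nodes assigned to the rounds containing it form, in order of arrival, a strictly descending chain in $\mathcal T$.

A class is *local* if it contains every lift of each of its finite subtrees.

Lifts preserve bounds on the size of a row, on the range of the coefficients, and on the number of rows containing a variable. They also preserve simplicity of graphs. By (L1) and (L2), a copy of a single row is a single row, and a copy of a star is a star. By (L3), a copy of a variable that is new in its round is also new.

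Hence edge arrivals and general vertex arrivals are local, with or without a degree bound. So are one-sided arrivals, with the two sides as kinds. Forests are not local, and our theorems do not apply to them; see [4] for that case.

**Certificates.** The failure of all primal-dual algorithms is witnessed by primal and dual solutions that violate weak duality and are feasible only in conditional expectation.

Take a finite subtree $\mathcal T$, attach extra leaves that carry no rows, and choose an extra leaf $\omega$ at random. Each extra leaf carries a vector $W\ge0$, and each row $r$ carries a number $z(r)\ge0$. Let $\pi(v)=\Pr[v\preceq\omega]$, and write $\mathbb E[\,\cdot\mid v]$ for expectation given $v\preceq\omega$. Define
$$\ell(i,v)=\sum_{r\in H_v}a(i,r)z(r),\qquad U(i,v)=\mathbb E\Big[\sum_{v\preceq u\preceq\omega}\ell(i,u)\,\Big|\,v\Big],$$
$$w(i,v)=\mathbb E[W(i)\mid v],\qquad Z=\sum_v\pi(v)\sum_{r\in H_v}z(r),\qquad X=\mathbb E[c\cdot W].$$
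We call $\ell(i,v)$ the *load* of $v$ on $i$.

**Lemma 2.1** *Fix any class and a rational $\rho>0$. Suppose that $\rho<\mathrm{PD}$ and put $\psi(s)=s$, or suppose that $\rho<\mathrm{PD}^\downarrow$ and put $\psi(s)=\min\{1,s\}$. Then there are rational data as above, with $\pi(v)>0$ for all $v$, such that:*

- **(C1)** $\sum_i\mathbb E[\psi(a(i,r)W(i))\mid v]\ge1$ *for every $v$ and $r\in H_v$.*
- **(C2)** $U(i,v)\le c(i)$ *for every $i$ and $v$.*
- **(C3)** $Z>\rho X>0$.

*If all coefficients are in $\{0,1\}$, then $W$ is a $\{0,1\}$ vector.*

**Proof.** An algorithm assigns to each input a value for each variable and row seen so far. At ratio $\rho$ these values lie in fixed compact intervals. Every requirement on them is closed and involves finitely many values. By compactness, there is a finite subtree $\mathcal T$ on which no primal-dual algorithm has ratio $\rho$. (Compactness also shows that a finite optimal ratio is attained.)

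Let $\mathcal W$ consist of $0$ and the reciprocals of the non-zero coefficients in $\mathcal T$. Take unknowns $\delta(i,v)\ge0$ and $y(r)\ge0$, and put $x_v(i)=\sum_{u\preceq v}\delta(i,u)$. Consider the system
$$\sum_i a(i,r)x_v(i)\ge1\qquad(r\in H_v),\tag{1}$$
$$c\cdot x_v\le\rho\Big[c\cdot W+\sum_{u\preceq v}\sum_{r\in H_u}y(r)\Big(1-\sum_i\psi(a(i,r)W(i))\Big)\Big],\tag{2}$$
where $v$ ranges over all nodes and $W$ over all vectors with entries in $\mathcal W$.

We claim that a solution would give an algorithm with ratio $\rho$. Each variable $i$ lists the rows seen so far that contain it. The list is in order of arrival if $\psi(s)=s$. Otherwise it is in order of increasing coefficient, with ties broken by arrival. The variable grants amounts $y_i(r)\le y(r)$ greedily along the list, until its capacity $c(i)$ is used up.

The algorithm holds $x_v$ and the feasible packing $\min_{i\in r}y_i(r)$. Under the first order this value never changes, and under the second it can only decrease. At any node, each $i$ has a value $W(i)\in\mathcal W$ with
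$$\sum_{r\ni i}\big(y(r)-y_i(r)\big)\le\sum_r y(r)\psi(a(i,r)W(i))-c(i)W(i).\tag{3}$$

If $i$ grants everything, take $W(i)=0$. Otherwise $\sum_r a(i,r)y_i(r)=c(i)$. Under the first order, take $W(i)=\max\mathcal W$. Under the second, take $W(i)=1/a(i,r^*)$, where $r^*$ is the first row not fully granted. In the latter case every row containing $i$ satisfies
$$y(r)\psi(a(i,r)W(i))=y_i(r)a(i,r)W(i)+y(r)-y_i(r),$$
and summing gives (3). By (3), the profit is at least the bracket in (2), which proves the claim.

The system is therefore infeasible. Farkas' lemma gives non-negative rational multipliers $z'(r)$ for (1) and $\eta(v,W)$ for (2) such that
$$\sum_{u\succeq v}\sum_{r\in H_u}a(i,r)z'(r)\le c(i)\sum_{u\succeq v,\,W}\eta(u,W)\qquad\text{for all } i,v,$$
$$\sum_{u\succeq v,\,W}\eta(u,W)\Big(\sum_i\psi(a(i,r)W(i))-1\Big)\ge0\qquad\text{for all } v \text{ and } r\in H_v,$$
$$\sum_r z'(r)>\rho\sum_{v,W}\eta(v,W)\,c\cdot W.$$
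The first and third conditions force $\eta\ne0$, so we may scale $\eta$ to a probability distribution.

Attach to $v$ a leaf with vector $W$ and probability $\eta(v,W)$ whenever this probability is positive. Delete the nodes with $\pi(v)=0$, on which $z'$ vanishes. Finally put $z(r)=z'(r)/\pi(v)$ for $r\in H_v$. The three conditions become (C2), (C1) and $Z>\rho X$. Some row remains, so (C1) gives $X>0$. □

From now on $\mathcal T$ includes the extra leaves, and has the transition probabilities induced by $\pi$.

## 3. Constructing Lifts

A certificate is not yet a hard input for either problem. A covering lower bound needs a primal solution that is always feasible, and a packing lower bound needs a dual solution that is always feasible. Conditions (C1) and (C2) only involve the distribution of each variable's own future. We will keep these distributions and change how the futures of different variables are correlated.

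### 3.1 Walkers

Fix integers $K\ge2$ and $M\ge1$. A *letter* is a triple $(p,q,\zeta)$ with $p\ne q$ in $[K]$ and $\zeta\in[M]$. A *Moran move* with this letter changes a set $A\subseteq[K]$ by making $q$ a member if $p$ is a member, and a non-member otherwise. A permutation $h$ of $[K]$ acts on letters through $p$ and $q$. We use three immediate facts.

- **(M1)** Under uniform letters, $|A|$ is a martingale with increments in $\{-1,0,1\}$. It changes with positive probability when $0<|A|<K$.
- **(M2)** If several sets make the same move, then the sets containing $q$ afterwards are those that contained $p$ before. Hence disjoint sets stay disjoint, and for fixed weights $\theta_j$ the quantity $\min_p\sum_{j:\,p\in A_j}\theta_j$ does not decrease.
- **(M3)** If $A$ moves with the letter $h(\xi)$, then $h^{-1}(A)$ moves with the letter $\xi$.

A *track* is a finite rooted tree of depth at most $D$, with positive rational transition probabilities and integers $0\le m'(t)\le m(t)\le K$ at its nodes. At an internal node $t$, we require $m'(t)$ to be the expected value of $m$ at the next node. At the root and the leaves, $m'=m$.

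A *walker* is a deterministic procedure that reads one letter per step and descends a track. It has a counter, which starts at $m(\text{root})$ and is lowered by $m(t)-m'(t)$ on arrival at $t$. Whenever the walker's age is a positive multiple of $D+1$, the counter makes a move. We use two types of counter.

- A *Moran counter* is the size of a set that makes Moran moves, which continue after a leaf is reached. It is lowered by removing elements according to a fixed rule.
- A *simple counter* gains 1 if $p<q$ and loses 1 otherwise, until a leaf is reached.

**Lemma 3.1** *For either type of counter and a suitable $M$, every track has a walker with the following properties under independent uniform letters.*

*(i) It arrives at a node $t$ only at an age congruent to the depth of $t$ modulo $D+1$, and with counter value $m(t)$.*

*(ii) It reaches a leaf almost surely. Given the letters read up to its arrival at $t$, the rest of its path follows the transition probabilities.*

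*(iii) The counter stays in $[0,K]$. Once it is $0$, all later nodes have $m=0$.*

**Proof.** At an internal node $t$, let $k=m'(t)$ and let $f(u)$ be the probability of the child $u$. Put
$$\Delta=\sum_{m(u)<k}f(u)(k-m(u))=\sum_{m(u)>k}f(u)(m(u)-k).$$
Draw a pair of children as follows. A pair $(u,u)$ with $m(u)=k$ has probability $f(u)$. A pair $(u,u')$ with $m(u)<k<m(u')$ has probability $f(u)f(u')(m(u')-m(u))/\Delta$. These probabilities are rational and sum to 1, so for suitable $M$ the draw can be made with $\zeta$.

At ages congruent to $j\in\{1,\dots,D\}$, a walker at an internal node of depth $j-1$ does the following. It draws a pair, unless it has already drawn one at this node. Then, if the counter equals the $m$-value of a member of the pair, it goes to that member.

Thus the pair is drawn while the counter is $k$. Whenever the counter moves before a leaf is reached, it lies strictly between the two values of the pair. This gives (i) and (iii).

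The counter hits one of the two values almost surely. By optional stopping, it hits $m(u)$ first with probability $(m(u')-k)/(m(u')-m(u))$. Summing over pairs shows that each child $u$ is reached with probability $f(u)$, which gives (ii). □

In each application there are finitely many tracks. We take common values of $D$, $K$ and $M$, with $K$ chosen so that all prescribed sizes are integers.

### 3.2 Joining Walkers into Rows

Suppose every variable $i$ of $\mathcal T$ has a track $\mathcal R_i$ with a walker. Suppose also that some non-root nodes of $\mathcal R_i$ lie *over* nodes of $\mathcal T$, in a way that preserves strict ancestry.

A *meeting* $\mu$ consists of:

- a node $v$ of $\mathcal T$ and a set of rows of $H_v$;
- for each $i\in V_v$, a node $t_i\in\mathcal R_i$ over $v$, with all $t_i$ of equal depth;
- a rate $\lambda(\mu)>0$.

A finite family of meetings is *admissible* if, for every $i$ and $t\in\mathcal R_i$, the rates of the meetings with $t_i=t$ sum to at most the probability of reaching $t$.

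**Lemma 3.2** *Fix an admissible family and $\varepsilon>0$. For all large $T$ there is a random lift of $\mathcal T$, with $N$ copies of each variable available, generated in $T$ steps from independent uniform letters $\sigma_1,\dots,\sigma_T$. It has the following properties.*

*(i) The rounds of step $\tau$ depend only on $\sigma_1,\dots,\sigma_\tau$. Each copy runs its walker from a fixed birth time, and the letter it reads at step $\tau$ is a fixed permutation of $\sigma_\tau$. A copy joins rows of $\mu$ only at the step when it arrives at $t_i$.*

*(ii) For each row of a meeting $\mu$, the number of copies presented at each step is non-random and at most $\lambda(\mu)N/T$. Their total is at least $(1-\varepsilon)\lambda(\mu)N$.*

*(iii) When a copy of a row is formed, we may prescribe permutations $h_i$ of $[K]$ as a function of the histories of its members. At each later step $s$, the members read the letters $h_i(\xi_s)$, where $\xi_s$ is common to them and uniform given the past. Their counters move at the same steps.*

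**Proof.** Let $G$ be the group of all permutations of the letters. The copies of $i$ are the tuples $(i,\beta,g_1,\dots,g_T)$ with $0\le\beta<T$ and $g_s\in G$, so $N=T|G|^T$. Such a copy reads $g_s(\sigma_s)$ at each step $s>\beta$.

A *bundle* at step $\tau$ is the set of copies with given values of $(i,\beta,g_1,\dots,g_\tau)$. Its $|G|^{T-\tau}$ copies have read the same letters so far.

Whatever $\sigma_s$ is, $g_s(\sigma_s)$ takes every value equally often as $g_s$ ranges over $G$. Summing over $\beta$, the number of bundles of $i$ that arrive at $t$ at step $\tau$ is therefore exactly
$$|G|^\tau\cdot\Pr[\text{the walker has reached $t$ by age }\tau].$$

By Lemma 3.1(ii) and admissibility, there is a $\tau_0$, independent of $T$, with the following property. At each step $\tau\ge\tau_0$ we can form, for every $\mu$, exactly $\lfloor(1-\varepsilon/2)\lambda(\mu)|G|^\tau\rfloor$ groups, each consisting of one bundle arriving at each $t_i$, without using any bundle twice. Do so by a fixed rule.

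For each group and each row $r$ of its meeting, let $(h_i)_{i\in r}$ be the prescribed permutations. For every $(\gamma_{\tau+1},\dots,\gamma_T)\in G^{T-\tau}$, form the copy of $r$ whose member from the bundle of $i$ has $g_s=h_i\gamma_s$ for all $s>\tau$. Each variable in these bundles lies in exactly one such copy of $r$. Present the connected components of the resulting rows as rounds.

Conditions (L1) and (L2) hold by construction. Condition (L3) holds because a walker descends its track and arrives at no more than one node per step.

Part (i) is immediate, and (ii) follows by counting when $T$ is large. For (iii), take $\xi_s=\gamma_s(\sigma_s)$. The members arrived at nodes of equal depth, so by Lemma 3.1(i) their ages are congruent modulo $D+1$. □

The *standard lift* of a certificate uses $\mathcal R_i=\mathcal T$ for every $i$. It has one meeting for each round $H_v$, with all its rows and with rate $\pi(v)$.

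In any lift, let $\hat Z$ be the sum of $z(r)$ over all row copies. It is non-random, and in the standard lift $\hat Z\ge(1-\varepsilon)NZ$. A node of $\mathcal R_i$ over $v$ is given load $\ell(i,v)$, and other nodes have load $0$.

**Lemma 3.3** *(i) Suppose that from every node of every $\mathcal R_i$, the expected load from that node on is at most $\Gamma c(i)$. Then every covering algorithm has expected cost at least $\hat Z/\Gamma$ on the lift.*

*(ii) If $\psi(s)=s$, then every packing algorithm without disposal has expected profit at most $NX$ on the standard lift.*

**Proof.** For the analysis, let the walkers continue after step $T$ on fresh letters.

*Proof of (i):* Let $\delta(\kappa,\tau)$ be the increase of the variable $\kappa$ during step $\tau$. Let $L(\kappa,\tau)$ be the total load of the nodes at which $\kappa$ arrives at step $\tau$ or later. Each row copy is satisfied at the end of its step. Multiplying its constraint by $z(r)$ and summing gives
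$$\hat Z\le\sum_{\kappa,\tau}\delta(\kappa,\tau)L(\kappa,\tau).$$
The letters $\sigma_1,\dots,\sigma_\tau$ determine $\delta(\kappa,\tau)$. Given these letters, $L(\kappa,\tau)$ has expectation at most $\Gamma c(\kappa)$, by Lemma 3.1(ii) applied at the first arrival at or after step $\tau$. Taking expectations proves the claim.

*Proof of (ii):* For a copy $\kappa$ of $i$, let $W_\kappa$ be the value of $W(i)$ at its final leaf. Consider a row copy $r'$ formed at step $\tau$ for the node $v$. The first $\tau$ letters determine $y(r')$. Given these letters, each member has $\mathbb E\,W_\kappa=w(i,v)$. By (C1) and the feasibility of $y$,
$$\mathbb E\sum_{r'}y(r')\le\mathbb E\sum_{r'}y(r')\sum_\kappa a(\kappa,r')W_\kappa\le\mathbb E\sum_\kappa c(\kappa)W_\kappa=NX.\qquad\square$$

## 4. The Online Fractional Set Cover Problem

In this section all coefficients are in $\{0,1\}$.

**Theorem 4.1** *For every local class with coefficients in $\{0,1\}$ and arbitrary costs, $\mathrm{COV}=\mathrm{PD}$.*

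**Proof.** Take a certificate for a rational $\rho<\mathrm{PD}$. Since $W$ is a $\{0,1\}$ vector, $0\le w(i,v)\le1$. Use the standard lift with Moran counters and
$$m(v)=m'(v)=Kw(i,v).$$
Let $A_\kappa$ be the set held by the copy $\kappa$.

When a row is formed, (C1) says that the sizes of its members' sets sum to at least $K$. Prescribe the permutations so that the sets $h_i^{-1}(A_\kappa)$ cover $[K]$. Let $x^*(\kappa)=|A_\kappa|/K$ after step $T$. We prove the following claims:

1. $x^*$ is a feasible cover.
2. $\mathbb E[c\cdot x^*]=NX$.
3. Every covering algorithm has expected cost at least $(1-\varepsilon)NZ$.

The lift belongs to the class. Hence these claims and (C3) give $\mathrm{COV}\ge(1-\varepsilon)\rho$, and the theorem follows by letting $\varepsilon\to0$ and $\rho\to\mathrm{PD}$.

*Proof of (1):* By Lemma 3.2(iii) and (M3), the sets $h_i^{-1}(A_\kappa)$ of a row make the same moves after the row is formed. By (M2) they continue to cover $[K]$, so their sizes sum to at least $K$.

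*Proof of (2):* The counter is never lowered. By (M1), $|A_\kappa|/K$ is a martingale starting at $\mathbb E\,W(i)$.

*Proof of (3):* By (C2), Lemma 3.3(i) applies with $\Gamma=1$. □

**Theorem 4.2** *For every local class with coefficients in $\{0,1\}$ and unit costs, $\mathrm{COV}=\mathrm{PACK}=\mathrm{PD}$.*

**Proof.** It remains to show that $\mathrm{PACK}\ge\mathrm{PD}$. Take a certificate for a rational $\rho<\mathrm{PD}$. Use the standard lift with Moran counters and
$$m(v)=KU(i,v),\qquad m'(v)=K\big(U(i,v)-\ell(i,v)\big).$$
This defines a track, by (C2) and the definition of $U$.

On arrival at $v$, the walker removes $K\ell(i,v)$ elements from its set. It divides them into sets $A_r$ of size $Kz(r)$, one for each row $r\in H_v$ containing $i$. It keeps these sets and applies all its later Moran moves to them too.

When a copy $r'$ of $r$ is formed, prescribe the permutations so that $h_i^{-1}(A_r)$ is the same set for all members. By (M3), the members' sets $A_r$ have equal size from then on. Let $y^*(r')$ be this size after step $T$, divided by $K$. We prove the following claims:

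1. $y^*$ is a feasible packing.
2. $\mathbb E\sum_{r'}y^*(r')\ge(1-\varepsilon)NZ$.

Together with Lemma 3.3(ii) and (C3), they give $\mathrm{PACK}\ge(1-\varepsilon)\rho$, as required.

*Proof of (1):* By (M2), the sets held by one variable remain disjoint subsets of $[K]$. Their sizes therefore sum to at most $K$.

*Proof of (2):* By (M1), each copy of $r$ has expected value $z(r)$. The sum of these values is $\hat Z$. □

**Discussion.** The two proofs are mirror images. In the first, each row is a population whose individuals are covered by its variables. In the second, each variable is a population whose individuals are shared among its rows. The Moran process fits both roles because the law of one set does not depend on the other sets in the population. A single set can therefore belong to many populations at once.

### 4.1 The Assumptions Are Needed

**Unit costs.** Let each round be a single row containing one variable of integer cost $B$ and one new variable of cost 1. This class is local. Greedy packing is optimal, so $\mathrm{PACK}=1$. Covering contains the ski rental problem, whose optimal ratio tends to $e/(e-1)$ as $B$ grows [11].

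**Coefficients in $\{0,1\}$.** Let each round be a single row containing one unit-cost variable, with a coefficient in $\{1,\dots,k\}$. This class is local and has $\mathrm{COV}=1$. By [5, Lemma 3.1], $\mathrm{PACK}\ge1+\frac12+\dots+\frac1k$. Thus Theorem 6.1 cannot hold without disposal.

**Locality.** For $k\ge2$, take one unit-cost variable for each $k$-subset of $[k^2]$. Row $j$ consists of the subsets containing $j$, and distinct rows arrive one at a time. After $t$ rows, $\mathrm{OPT}\le\max\{1,t/k\}$. Giving $1/2$ to the first row and $1/(2k)$ to every later row is feasible, so $\mathrm{PACK}\le2$.

On the other hand, suppose that fewer than $k$ rows have arrived and a covering algorithm has paid at most $k/4$. The left-hand sides of all the rows sum to at most $k^2/4$, so some unused row has left-hand side at most $1/2$. Presenting it costs the algorithm at least $1/2$. Within $k$ rounds the cost exceeds $k/4$ while $\mathrm{OPT}=1$. Hence $\mathrm{COV}\ge k/4$.

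## 5. The General Online Fractional Packing Problem

With general coefficients, a row occupies different fractions of the capacities of its variables, so it cannot be represented by one common set. Instead, we arrange for all its variables to stop receiving load early, on one common event.

**Theorem 5.1** *For every local class, $\mathrm{PD}\le4\,\mathrm{PACK}$. In particular, $\mathrm{COV}\le4\,\mathrm{PACK}$.*

**Proof.** Take a certificate for a rational $\rho<\mathrm{PD}$. Use the standard lift with simple counters, identity permutations, and
$$m(v)=K\,\frac{U(i,v)}{c(i)},\qquad m'(v)=K\,\frac{U(i,v)-\ell(i,v)}{c(i)}.$$

After a row copy is formed, its members make the same $\pm1$ moves until they reach their leaves. These moves are the increments of a simple random walk $S$ started at $0$, which the common letters define up to step $T$. Call the row copy *good* if $S$ hits $-K$ by step $T$ without having hit $K$. Give each good copy of $r$ the value $y^*=z(r)/2$, and give all other copies the value $0$. We prove the following claims:

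1. $y^*$ is a feasible packing.
2. Its expected profit is at least $(1-\varepsilon-o(1))NZ/4$ as $T\to\infty$.

The theorem then follows from Lemma 3.3(ii) and (C3).

*Proof of (1):* Fix a variable $\kappa$ and a good row containing it that is formed earliest, say at step $\tau$. Let $L$ be the load of the nodes reached by $\kappa$ from step $\tau$ up to the current step.

On arrival at step $\tau$, the counter was at most $K$. Until a leaf is reached, the counter is therefore at most $K+S-KL/c(\kappa)$, and it is non-negative. So $L\le2c(\kappa)$ as long as $S$ has hit neither $K$ nor $-K$.

When $S$ hits $-K$, either a leaf has been reached or the counter is $0$. In both cases no more load arrives, by Lemma 3.1(iii). Thus the good rows containing $\kappa$ have $\sum a(\kappa,r)z(r)\le2c(\kappa)$, which is the required bound.

*Proof of (2):* A simple random walk hits $-K$ before $K$ with probability $1/2$. A row formed before step $T-\sqrt T$ is therefore good with probability $1/2-o(1)$. By Lemma 3.2(ii), the remaining rows contribute $o(N)$ to $\hat Z$. □

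The first example of Section 4.1 shows that the constant 4 cannot be replaced by any number below $e/(e-1)$.

## 6. The General Online Fractional Covering Problem

Here $W(i)$ can take many values, whereas one Moran set represents only one event. We therefore let each copy announce a path and a value in advance, and leave uncertain only whether it survives along that path. We have not optimized the constant.

**Theorem 6.1** *For every local class, $\mathrm{PD}^\downarrow\le4096\,\mathrm{COV}$. In particular, $\mathrm{PACK}^\downarrow\le4096\,\mathrm{COV}$.*

**Proof.** Take a certificate for a rational $\rho<\mathrm{PD}^\downarrow$, so that $\psi(s)=\min\{1,s\}$. Write $W_\omega$ for the vector at the leaf $\omega$. For $v\preceq\omega$, define
$$n_i(v,\omega)=\Big\lfloor\frac1{4c(i)}\sum_{v\preceq u\preceq\omega}\ell(i,u)\Big\rfloor.$$

By (C2) and Markov's inequality, the load from any node on is at least $4c(i)$ with conditional probability at most $1/4$. Apply this at $v$, and then, for each $k\ge1$, at the first node where the running sum from $v$ reaches $4kc(i)$. By induction, $\Pr[n_i(v,\omega)\ge k\mid v]\le4^{-k}$. Hence
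$$1\le\mathbb E\big[2^{n_i(v,\omega)}\mid v\big]\le1+\sum_{k\ge1}2^{k-1}4^{-k}=\tfrac32.\tag{4}$$

*The tracks.* Let $o$ be the root of $\mathcal T$. From the root of $\mathcal R_i$, go to the node $(\omega,o)$ with probability $\frac23\pi(\omega)2^{n_i(o,\omega)}$, and call $\omega$ the *plan*. By (4) these probabilities sum to at most 1, and the remainder goes to an idle leaf.

From $(\omega,v)$ with $v\ne\omega$, let $u$ be the next node towards $\omega$. Go to $(\omega,u)$ with probability $f=2^{n_i(u,\omega)-n_i(v,\omega)}$, and otherwise to a dead leaf. Branches of probability zero are omitted. The node $(\omega,v)$ lies over $v$, and is reached with probability $\frac23\pi(\omega)2^{n_i(v,\omega)}$.

Use Moran counters with $m'=m$ and
$$m(\omega,v)=K\min\{1,\,8\cdot2^{-n_i(v,\omega)}\}.$$
Since $f\,m(\omega,u)\le m(\omega,v)\le m(\omega,u)$, each dead leaf can be given a value in $[0,K]$ that makes the expectation correct. Give the idle leaf the value $0$, and the root the resulting average.

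*The meetings.* Fix a round $H_v$. For $i\in V_v$, let $\nu_i$ be the distribution on the leaves $\omega\succeq v$ proportional to $\pi(\omega)2^{n_i(v,\omega)}$. By (4), its normalizing constant lies between $\pi(v)$ and $\frac32\pi(v)$.

For each tuple of plans $(\omega_i)_{i\in V_v}$ below $v$, take a meeting with nodes $t_i=(\omega_i,v)$ and rate $\frac23\pi(v)\prod_i\nu_i(\omega_i)$. The lower bound on the normalizing constant makes this family admissible. The meeting includes the row $r\in H_v$ exactly when
$$Y=\sum_{i\in r}Y_i\ge\tfrac14,\qquad\text{where }Y_i=2^{-n_i(v,\omega_i)}\min\{1,a(i,r)W_{\omega_i}(i)\}.$$

For a copy $\kappa$ of $i$ with plan $\omega$ and set $A_\kappa$ after step $T$, put $x^*(\kappa)=8W_\omega(i)|A_\kappa|/K$. Put $x^*(\kappa)=0$ if the copy has no plan. We prove the following claims:

1. For suitable permutations, $x^*$ is a feasible cover.
2. $\mathbb E[c\cdot x^*]\le\frac23\cdot64\,NX$.
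3. $\hat Z\ge(1-\varepsilon)\cdot\frac23\cdot\frac5{32}\,NZ$.
4. Lemma 3.3(i) applies with $\Gamma=10$.

Together they give
$$\mathrm{COV}\ge(1-\varepsilon)\frac{5}{32\cdot10\cdot64}\cdot\frac ZX\ge(1-\varepsilon)\frac{\rho}{4096},$$
which proves the theorem.

*Proof of (1):* When a copy of $r$ is formed, let $A_i$ be the set of its $i$th member. Put $\alpha_i=|A_i|/K$ and $\theta_i=\min\{1,8a(i,r)W_{\omega_i}(i)\}$. We choose the permutations so that
$$\sum_{i:\,p\in h_i^{-1}(A_i)}\theta_i\ge1\qquad\text{for every }p\in[K].\tag{5}$$

If $\alpha_i=\theta_i=1$ for some $i$, any choice works. Otherwise $\alpha_i\theta_i\ge8Y_i$ for every $i$, so $\sum_i\alpha_i\theta_i\ge2$.

In this case, lay intervals of lengths $|A_i|$ consecutively on the positions $0,1,2,\dots$, in non-increasing order of $\theta_i$. Reduce them modulo $K$ to obtain the sets $h_i^{-1}(A_i)$. Let $\phi(s)$ be the weight $\theta_i$ at position $s$, with $\phi=0$ beyond the last interval. Since $\phi$ is non-increasing and at most 1, each residue $p\in\{0,\dots,K-1\}$ receives weight
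$$\sum_{j\ge0}\phi(p+jK)\ge\frac1K\sum_{s\ge p}\phi(s)\ge\sum_i\alpha_i\theta_i-1\ge1.$$

By (M2) and (M3), inequality (5) still holds after step $T$. Averaging it over $p$ shows that $x^*$ satisfies the row.

*Proof of (2):* On arrival at $(\omega,o)$ we have $|A_\kappa|/K\le8\cdot2^{-n_i(o,\omega)}$, and this quantity is a martingale afterwards. Hence
$$\mathbb E\,x^*(\kappa)\le\sum_\omega\tfrac23\pi(\omega)2^{n_i(o,\omega)}\cdot8W_\omega(i)\cdot8\cdot2^{-n_i(o,\omega)}=\tfrac23\cdot64\,\mathbb E\,W(i).$$

*Proof of (3):* Under $\prod_i\nu_i$, the $Y_i$ are independent and lie in $[0,1]$. By (C1) and the upper bound on the normalizing constants, the mean $\bar Y$ of $Y$ is at least $2/3$. Also $\mathbb E\,Y^2\le\bar Y^2+\bar Y$. The Paley–Zygmund inequality gives
$$\Pr\big[Y\ge\tfrac14\big]\ge\Pr\big[Y\ge\tfrac38\bar Y\big]\ge\Big(\frac58\Big)^2\frac{\bar Y}{\bar Y+1}\ge\frac5{32}.$$
So the meetings that include $r$ have total rate at least $\frac23\cdot\frac5{32}\pi(v)$. The claim follows from Lemma 3.2(ii).

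*Proof of (4):* Start at $(\omega,v)$ and fix $k\le n_i(v,\omega)$. The nodes $u$ on the path from $v$ to $\omega$ with $n_i(u,\omega)=k$ are consecutive. Their total load is at most $4c(i)$ plus the load of the last of them, and hence at most $5c(i)$ by (C2). They are reached with probability $2^{k-n_i(v,\omega)}$.

Summing over $k$ gives at most $10c(i)$. The bound at the root of $\mathcal R_i$ follows by averaging. □

## 7. Conclusions and Further Results

Theorem 4.2 converts the matching lower bounds of [7] and [19] into the fractional vertex cover lower bounds of [20] and [14] for general graphs, and conversely. It also gives new results.

**Corollary 7.1** *For every $d$, online fractional vertex cover and online fractional matching have the same optimal ratio on unweighted graphs of maximum degree at most $d$. This holds both under edge arrivals and under general vertex arrivals. For $d=3$, the ratio is $(9-\sqrt5)/4$ in both models.*

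**Proof.** The classes are local, so the first statement follows from Theorem 4.2.

For $d=3$, Buchbinder, Segev and Tkach [6] show that no online fractional matching algorithm guarantees more than a $4/(9-\sqrt5)$ fraction of the optimum, even under vertex arrivals. Pashkovich and Snow [18, Lemma 3.1 and Theorem 3.2] guarantee this fraction of the fractional optimum under edge arrivals, and hence under vertex arrivals. Thus $\mathrm{PACK}=(9-\sqrt5)/4$ in both models. □

The fractional cover used in the analysis of [18] sometimes decreases, so it is not an online cover. Theorem 4.2 shows that some algorithm with the same ratio has a cover that never decreases.

Two questions remain. The first is to find the best constants in Theorems 5.1 and 6.1; the constant in Theorem 5.1 lies between $e/(e-1)$ and $4$. The second is to make the results constructive, by turning an efficient algorithm for one problem into an efficient primal-dual algorithm for both.
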